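\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\li}{\langle}
\newcommand{\ri}{\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{\bf Change-Point Monitoring for Object-valued Time Series with a Limited Number of Stored Objects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A monitor that sees random objects only through their distances must keep an object in order to compare it with later ones. We determine how many objects must be kept to detect a marginal change in a separable metric space of negative type. For a fixed change of total variation $v$ in an interlaced $\rho$-mixing series, $S\ge2$ objects give a vanishing false-alarm probability and an asymptotic miss probability of at most $(1-v)^{S-1}$. In spaces with arbitrarily large equilateral sets, no such monitor can guarantee less than $(1-v)^S$, so the requirement is determined up to one object. Two objects suffice whenever the pre- and post-change densities differ almost everywhere. The key is a local identification theorem: two laws coincide on the set of points through which their random polygons have the same perimeter distributions. For local changes in the kernel mean embedding, with $n$ historical observations and summable square roots of the uniform mixing coefficients, the worst-case closed-end detection boundary is $\max(n^{-1/2},S^{-1})$. Above this boundary, and given a bound on the mixing coefficients, an open-end monitor has finite-sample level and attains the minimax order of delay for unlimited storage, however late the change occurs.
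\end{abstract}

\section{Introduction}

Streams of curves, networks and probability distributions are often analyzed through a metric alone. This has a cost that does not arise for vectors. A running mean of vectors can be updated and the data discarded, but a distance can be computed only between two objects that are both still available. In sequential monitoring \citep{chu,aue}, a stable historical sample of size $n$ is followed by a stream of possibly unlimited length. The number of objects kept then governs both the storage and the number of distances computed at each arrival. We ask how large this number has to be.

Retrospective methods for random objects have the whole sample at hand \citep{chenzhang,dubey20,zzs}. The closest sequential work is that of \citet{zks}, who construct an omnibus, self-normalized monitor for weakly dependent series in spaces of negative type. Its detection boundary is $n^{-1/2}$ or $n^{-1/4}$ according to the direction of the change, and an added term brings the latter close to $n^{-1/2}$. \citet{boniece} develop $U$-statistic monitors for dependent metric-space data, with spectral calibration and short delays for late changes. Both approaches retain the historical sample and use the distances from each arrival to a growing set of earlier objects.

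Cheaper procedures exist for kernel methods. Window-limited monitors \citep{li,wei} keep reference blocks and a recent window. To resolve a change of size $\eps$ in the mean embedding, their guarantees call for at least order $\eps^{-2}$ objects. Random features \citep{kalinke} and random test locations \citep{chwialkowski} avoid storing data, but use the structure of $\R^p$. Coreset and Nystr\"om tests \citep{domingo,chatalic} retain root-$n$ power under tail or spectral conditions when both samples are available together. We are not aware of earlier work that determines the storage needed in a general space of negative type.

We therefore study monitors that hold at most $S$ objects at any time. They may choose these objects adaptively and at random, and they may remember every distance they have computed. The difficulty is that the two regimes arrive in succession. Once the change has occurred, at most $S$ pre-change objects can ever be compared with post-change data.

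There are four main results. First, Theorem~\ref{th:ident} localizes the injectivity of kernel embeddings: the perimeters of random polygons through the points of a set determine the law on that set. No assumption on the laws or on the dimension is needed. Second, such perimeters can be measured while holding only the base point and one other object. Theorems~\ref{th:fixed} and~\ref{th:fixedlow} use this to determine, up to one object, the worst-case storage needed against fixed changes of a given total variation. Third, under uniform mixing, Theorems~\ref{th:local} and~\ref{th:locallow} give the worst-case detection boundary $\max(n^{-1/2},S^{-1})$, with no logarithmic factor. Thus order $\sqrt n$ objects are sufficient for root-$n$ power in all directions, and they are necessary in spaces such as $L^2[0,1]$. Fourth, under the same conditions, storage cannot be traded for delay in the worst case. Changes well above $1/S$ are found, given enough history, as fast as with unlimited storage, up to a constant. Some changes well below $1/S$ are missed forever with high probability. The delay bound allows diverging change locations, a case raised in the conclusion of \citet{zks}.

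Section~\ref{sec:fixed} sets up the problem and treats fixed alternatives. Section~\ref{sec:local} treats local alternatives and delay, and Section~\ref{sec:conc} concludes. All proofs are in the supplementary material at the end of the paper.

We write $[n]=\{1,\dots,n\}$ and $x\wedge y=\min(x,y)$. In a Hilbert space, $h\otimes h$ is the operator $\li h,\cdot\ri h$, the Hilbert--Schmidt norm is $\|\cdot\|_{\rm HS}$, and $\preceq$ is the usual order on self-adjoint operators. Total variation is ${\rm TV}(P,Q)=\sup_D|P(D)-Q(D)|$. A set is equilateral if all distances between its distinct points are equal.

\section{Fixed Alternatives: Methodology and Theory}\label{sec:fixed}

Section~\ref{sec:setup} defines the storage constraint, and Section~\ref{sec:ident} states the identification result behind the method. Sections~\ref{sec:stat} and~\ref{sec:theory} give the statistic and its properties.

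\subsection{Problem Setup and Storage Constraint}\label{sec:setup}

Throughout, $(\X,d)$ is a separable metric space of negative type. Equivalently, $d(x,y)=\|\phi(x)-\phi(y)\|^2$ for some map $\phi:\X\to\ell_2$ \citep{lyons}. As in \citet{zks}, the two regimes are the components of a strictly stationary process $\{(X_t^{(1)},X_t^{(2)})\}_{t\in\mathbb Z}$, with marginal laws $P$ and $Q$. We observe $X_t=X_t^{(1)}$ for $1\le t\le k^*$ and $X_t=X_t^{(2)}$ afterwards, where $k^*\ge n$ is unknown. The null hypothesis $H_0$ is $k^*=\infty$, and $\Pr_0$ denotes probability under it.

\begin{definition}
An $S$-object monitor maintains index sets $M_t$ with $M_0=\varnothing$ and $|M_t|\le S$. At time $t$ it observes $d(X_t,X_i)$ for $i\in M_{t-1}$. It then selects $M_t\subset M_{t-1}\cup\{t\}$ and, if $t>n$, decides whether to raise an alarm. These decisions are measurable functions of all distances observed so far and of an independent random seed.
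\end{definition}

The alarm time is $\tau$, with $\tau=\infty$ if there is no alarm. A monitor has level $\gamma$ if $\Pr_0(\tau<\infty)\le\gamma$. In the closed-end problem, monitoring is abandoned at time $Tn$, and $k^*=\lfloor r_0n\rfloor$ for fixed $1<r_0<T$.

\subsection{Preliminary Result}\label{sec:ident}

For a law $F$, a point $x\in\X$ and positive integers $m,s$, define
\begin{equation}\label{eq:loop}
c_F(x;m,s)=\E\exp\big[-s\{d(x,\zeta_1)+d(\zeta_1,\zeta_2)+\dots+d(\zeta_m,x)\}\big],
\end{equation}
where $\zeta_1,\dots,\zeta_m$ are independent with law $F$. This is the Laplace transform of the perimeter of a random polygon through $x$. Let
\[
A(P,Q)=\{x\in\X:\ c_P(x;m,s)=c_Q(x;m,s)\text{ for all integers }m,s\ge1\}.
\]
We also define the unchanged mass, which is the probability of the set where the two densities are equal:
\[
u(P,Q)=P\Big\{\frac{dP}{d(P+Q)}=\frac{dQ}{d(P+Q)}\Big\}\le1-{\rm TV}(P,Q).
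\]

\begin{theorem}\label{th:ident}
Let $P$ and $Q$ be any Borel probability measures on $\X$. Then $P(D)=Q(D)$ for every Borel set $D\subset A(P,Q)$. In particular, $P\{A(P,Q)\}\le u(P,Q)$.
\end{theorem}

\begin{remark}
Injectivity of the mean embedding \citep{lyons,ziegel} shows that a change is visible from some base points. It does not say how likely an observation is to be one of them. In $\R^p$ one can settle this by applying the Besicovitch differentiation theorem to the masses of balls, that is, to the distance profiles of \citet{dubey24}. That theorem fails in Hilbert space \citep{preiss}. Our proof uses the polygons to recover the logarithm of a kernel covariance operator at $x$, and treats it as a log-density. The view of such operators as quantum states, with a measurement that returns a smoothed version of the law, is taken from \citet{bach}.
\end{remark}

\subsection{Monitoring Statistic}\label{sec:stat}

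Let $S\ge2$ and $q=\lfloor n^{1/8}\rfloor$, and use only $X_q,X_{2q},\dots$. The first $S-1$ of these objects are kept permanently as base points. Cut the remaining ones into consecutive runs of $q$ objects. For $\ell=1,2,\dots$, let window $\ell$ consist of the next $\ell^2q^5$ runs.

For a base point $x$ and $m,s\in[q]$, evaluate the exponential in (\ref{eq:loop}) at the first $m$ objects of each run. Let $\widehat c_\ell(x;m,s)$ be its average over window $\ell$. The monitor stops at the end of the first window that ends after time $n$ and satisfies
\begin{equation}\label{eq:rule1}
\max_{x,m,s}|\widehat c_\ell(x;m,s)-\widehat c_1(x;m,s)|>1/q .
\end{equation}
Every side of a polygon joins either two consecutive sampled objects or a sampled object and a base point. It is therefore enough to hold the base points and the latest sampled object, which makes $S$ objects in all.

\subsection{Theoretical Properties under the Null and Alternative}\label{sec:theory}

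Let $\rho(m)$ be the largest correlation between square-integrable functions of $\{(X_t^{(1)},X_t^{(2)})\}_{t\in I}$ and of $\{(X_t^{(1)},X_t^{(2)})\}_{t\in J}$, over all index sets $I,J$ at distance at least $m$. This is the interlaced coefficient used by \citet{zks}. Their summability and nondegeneracy conditions are not needed here.

\begin{assumption}\label{as:rho}
The joint process does not depend on $n$, and $\rho(m)\to0$.
\end{assumption}

\begin{theorem}\label{th:fixed}
Suppose Assumption~\ref{as:rho} holds and $S\ge2$ is fixed. As $n\to\infty$, the monitor (\ref{eq:rule1}) satisfies the following.
\begin{enumerate}
\item[(a)] $\Pr_0(\tau<\infty)\to0$.
\item[(b)] For every sequence of change points $k^*\ge n$ and every $\eta>0$,
\[
\liminf\Pr\{k^*<\tau\le(1+\eta)k^*\}\ \ge\ 1-u(P,Q)^{S-1}\ \ge\ 1-\{1-{\rm TV}(P,Q)\}^{S-1}.
\]
\end{enumerate}
\end{theorem}

Hence two objects give consistency whenever $u(P,Q)=0$. This covers mutually singular laws and laws whose densities agree only on a null set. The next theorem shows that the worst-case exponent can be improved by at most one.

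\begin{theorem}\label{th:fixedlow}
Suppose $\X$ contains arbitrarily large finite equilateral sets. Fix $S\ge1$, $v\in(0,1)$ and $\eta>0$. There is a finitely supported $P$ with the following property for independent observations. For every sequence of $S$-object monitors with $\limsup\Pr_0(\tau<\infty)\le\gamma$ and every sequence $k^*\ge n$, some fixed $Q$ with ${\rm TV}(P,Q)\ge v$ satisfies
\[
\limsup\Pr(\tau=\infty)\ge(1-\gamma)(1-v)^S-\eta .
\]
\end{theorem}

The condition on $\X$ holds in every infinite-dimensional Hilbert space. It also holds in the $2$-Wasserstein space over $\R$, where the quantile functions $t+\sin(\pi it)/(\pi N)$, $i\in[N]$, are equidistant. Combining the two theorems gives the storage requirement.

\begin{corollary}\label{cor:fixed}
Let $\X$ be as in Theorem~\ref{th:fixedlow} and $v,\beta\in(0,1)$. In the closed- or open-end problem, consider monitors that have, under Assumption~\ref{as:rho}, vanishing false-alarm probability and asymptotic miss probability at most $\beta$ whenever ${\rm TV}(P,Q)\ge v$. The least $S$ for which such monitors exist is either $\lceil\log\beta/\log(1-v)\rceil$ or the next integer.
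\end{corollary}

\section{Local Alternatives and Detection Delay}\label{sec:local}

Theorem~\ref{th:fixed} concerns one change at a time and gives no rate. For uniform statements we measure changes as in \citet{zks}. Let $f(r)=\int_{[0,\infty)}e^{-sr}d\nu(s)$, where $\nu$ is a probability measure not concentrated at zero. Let $\widetilde Y_t$ be the feature of $X_t$ in the reproducing kernel Hilbert space of $f(d(\cdot,\cdot))$. Then $\|\widetilde Y_t\|=1$ and $\li\widetilde Y_i,\widetilde Y_j\ri=f(d(X_i,X_j))$. For an object with law $F$, write $\mu_F=\E\widetilde Y$ and $\Sigma_F=\E(\widetilde Y\otimes\widetilde Y)$, so that $\tr\Sigma_F=1$. The size of the change is
\[
\eps=\|\Delta_\mu\|,\qquad\Delta_\mu=\mu_Q-\mu_P .
\]

\subsection{Monitoring Statistic}

We summarize the historical data by an anchor $\widehat\mu$, which is an average of stored features. We then monitor the squared distance from the current mean to the anchor. At the change point this scalar increases by
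\begin{equation}\label{eq:signal}
\|\mu_Q-\widehat\mu\|^2-\|\mu_P-\widehat\mu\|^2=\eps^2-2\li\widehat\mu-\mu_P,\Delta_\mu\ri .
\end{equation}
This is a version of the quadratic signal of \citet{zks} in which the linear signal is nearly cancelled. The anchor may be off by $S^{-1/2}$ in norm. However, (\ref{eq:signal}) involves its error in only one direction, and that can be made of order $1/S$.

\paragraph{The anchor.}
Let $S\ge5$ and $n\ge2$, and let $B=2^L$ be the largest power of two with $5B\le S$ and $2B^2\le n$. We use the following theorem of \citet{bansal}. Given vectors $v_1,\dots,v_r$ of norm at most one, the Gram--Schmidt walk produces, in polynomial time, random signs $\sigma_i$ such that
\begin{equation}\label{eq:gsw}
\E\exp\Big\li h,\sum_i\sigma_iv_i\Big\ri\le\exp(20\|h\|^2)\quad\text{for all }h.
\end{equation}
Only the Gram matrix is needed, since it determines the vectors up to isometry. To halve a list of features $y_1,\dots,y_{2r}$, apply the walk to $v_i=(y_{2i-1}-y_{2i})/2$. Keep $y_{2i-1}$ if $\sigma_i=1$, and keep $y_{2i}$ otherwise.

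Set up buffers $l=0,\dots,L-1$ with capacities $k_l=B2^{-\lfloor(L-l)/2\rfloor}$, and a final buffer $L$. Feed $X_1,\dots,X_{B^2}$ into buffer $0$. Whenever a buffer $l<L$ is full, halve it and move the survivors to buffer $l+1$. Exactly $B$ objects reach buffer $L$, and $\widehat\mu$ is the average of their features. This step combines kernel thinning \citep{dwivedi,carrell} with the geometric buffer sizes of \citet{kll}.

\paragraph{The window statistic.}
For a power of two $b\le B$, called the scale, cut the stream after time $B^2$ into windows of length $6b^2$. Within a window, alternately skip $b$ observations and take $b$ observations as a block. This gives $3b$ blocks. Keep the first object of each of the first $b$ blocks. Let $\Pi$ be the orthogonal projection onto the span of their features $Z_1,\dots,Z_b$, and put $R=I-\Pi$. Subtract $\widehat\mu$ from the feature means of the other $2b$ blocks, and call the results $V_1,V_1',\dots,V_b,V_b'$ in order of arrival. With bars denoting averages over $i\in[b]$, set
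\begin{equation}\label{eq:window}
\widehat\theta=\li\Pi\bar V,\Pi\bar V'\ri+\frac1b\sum_{i=1}^b\li RV_i,RV_i'\ri .
\end{equation}
The first term is a Nystr\"om statistic. The second is a block estimator, in the spirit of \citet{zaremba}, of what the projection omits. Write $\widehat\theta_{b,i}$ for the value in window $i$.

\paragraph{The stopping rule.}
The first $n_b=\lfloor(n-B^2)/(6b^2)\rfloor$ windows lie in the historical sample. Given an integer $b_0\ge1$, we use all scales with $b_0\le b\le B$ and $n_b\ge32\log(4/\gamma)$. Let $m_b$ be the $\lceil3n_b/4\rceil$-th smallest of $\widehat\theta_{b,1},\dots,\widehat\theta_{b,n_b}$. Starting from $G_{b,n_b}=0$, update
\begin{equation}\label{eq:rule2}
G_{b,i}=\max(G_{b,i-1},0)+2\cdot\mathbf 1(\widehat\theta_{b,i}>m_b)-\tfrac32,\qquad i>n_b,
\end{equation}
and stop as soon as $G_{b,i}\ge\log(i^2/\gamma)$ at some scale. No long-run variance is estimated.

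\paragraph{Recursive computation.}
The buffers hold at most $4B$ objects, of which $B$ remain after time $B^2$. At scale $b$ we hold $Z_1,\dots,Z_b$, and we hold the block of $V_i$ until the block of $V_i'$ has passed. This yields $\li V_i,V_i'\ri$ and the inner products of $V_i$ and $V_i'$ with each $Z_j$. Together with the Gram matrix of the $Z_j$, these numbers determine (\ref{eq:window}). All scales together hold fewer than $4B$ objects besides the anchor. Hence (\ref{eq:rule2}) is an $S$-object monitor.

\subsection{Theoretical Properties under the Null and Alternative}

Let $\varphi(m)=\sup|\Pr(E_2\mid E_1)-\Pr(E_2)|$ be the uniform mixing coefficient of the joint process. Here $E_1$ depends on times $t\le0$ and has positive probability, and $E_2$ depends on times $t\ge m$. The process may now depend on $n$.

\begin{assumption}\label{as:phi}
For some $\kappa<\infty$, we have $1+4\sum_{m\ge1}\varphi(m)^{1/2}\le\kappa$ and $b_0\ge3(\kappa-1)^2$.
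\end{assumption}

This covers finitely dependent series and functions of uniformly ergodic Markov chains. For independent data one may take $\kappa=b_0=1$.

\begin{theorem}\label{th:local}
Suppose Assumption~\ref{as:phi} holds and $\gamma,\beta\in(0,1/2)$. There is an absolute constant $C$ such that the monitor (\ref{eq:rule2}) satisfies the following.
\begin{enumerate}
\item[(a)] $\Pr_0(\tau<\infty)\le\gamma$.
\item[(b)] Let $w=\kappa^2\eps^{-2}+b_0^2$. If $S^2\ge Cw\log(1/\beta)$ and $n\ge Cw\log\{1/(\gamma\beta)\}$, then for every $k^*\ge n$,
\[
\Pr\Big\{\tau>k^*+Cw\log\frac{k^*}{w\gamma\beta}\Big\}\le\beta .
\]
\end{enumerate}
\end{theorem}

The storage condition in (b) involves neither $k^*$ nor $\gamma$. The corresponding lower bounds are as follows. Part (b) is a standard change-of-measure bound \citep[cf.][]{lai}, included for comparison.

\begin{theorem}\label{th:locallow}
Suppose $\X$ contains infinitely many points at mutual distance one, and put $a=1-f(1)>0$. Let the observations be independent and let $\eps>0$.
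\begin{enumerate}
\item[(a)] If $16S\eps^2\le a$, there is a law $P$ such that, for every level-$\gamma$ $S$-object monitor and every $k^*\ge n$, some $Q$ with $\|\mu_Q-\mu_P\|\ge\eps$ satisfies
\[
\Pr(\tau=\infty)\ge(1-\gamma)\exp\big(-3S\eps/\sqrt a-8S^2\eps^2/a\big).
\]
\item[(b)] If $2\eps^2\le a$, there are $P,Q$ with $\|\mu_Q-\mu_P\|=\eps$ such that every level-$\gamma$ stopping rule, with unlimited storage, has $\Pr(\tau\le k^*+m)\le\gamma+\eps\sqrt{m/a}$ for all $k^*$ and $m$. Moreover, for every integer $N\ge n$, some $k^*\in[N,2N]$ satisfies
\[
\Pr\Big\{\tau-k^*>\frac{a}{16\eps^2}\log\frac{N\eps^2}{2a\gamma}\Big\}\ge\frac34-\gamma .
\]
\end{enumerate}
\end{theorem}

In such a space, with $\kappa$ and $b_0$ fixed, the delay in Theorem~\ref{th:local} therefore has the minimax order for fixed $\beta$. With a long historical sample, the storage needed for miss probability $\beta\in[e^{-1/\eps^2},1/4]$ is of exact order $\eps^{-1}\sqrt{\log(1/\beta)}$. For a finite horizon we obtain the detection boundary.

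\begin{corollary}\label{cor:local}
Consider the closed-end problem with fixed $\gamma\in(0,1/2)$, and let $S$ and $\eps$ depend on $n$.
\begin{enumerate}
\item[(a)] Suppose Assumption~\ref{as:phi} holds with fixed $\kappa$ and $b_0=o(S\wedge\sqrt n)$. If $(S\wedge\sqrt n)\eps\to\infty$, the power of (\ref{eq:rule2}) tends to one uniformly over changes of size at least $\eps$.
\item[(b)] Suppose $\X$ is as in Theorem~\ref{th:locallow}. If $(S\wedge\sqrt n)\eps\to0$, every level-$\gamma$ $S$-object monitor has worst-case power at most $\gamma+o(1)$ over these changes.
\end{enumerate}
\end{corollary}

If $\kappa$ is unknown, a slowly diverging $b_0$ meets the conditions of (a) for all large $n$.

\begin{remark}\label{rem:beta}
Uniform mixing excludes Gaussian autoregressions. In the closed-end problem it can be replaced by two conditions: $\rho(m_0)\le1/2$, and the absolute regularity coefficients are at most $C_0m^{-2}$, with $m_0$ and $C_0$ free of $n$. If $b_0=\lceil n^{2/5}\rceil=o(S)$, the level is then at most $\gamma+o(1)$ and the conclusion of Corollary~\ref{cor:local}(a) holds. In particular, order $\sqrt n$ objects still give the $n^{-1/2}$ boundary. The proof is in Section~\ref{sec:last}.
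\end{remark}

\section{Conclusion}\label{sec:conc}

The storage needed for distance-based monitoring in spaces of negative type follows two worst-case laws. Against fixed changes it is set by total variation and is known up to one object. For uniform guarantees it is set by the mean embedding, and under the stated mixing conditions $S$ stored objects give the detection boundary of $S^2$ observations.

The procedures were designed to establish these limits. Their constants are conservative, they assume exact distances, and we have not studied them numerically. The lower bounds concern large spaces, and fewer objects may suffice in low dimension. We do not know which of the two values in Corollary~\ref{cor:fixed} is correct in general.

\appendix
\section{Supplementary Material: Proofs}

Passing to the completion of $\X$ preserves negative type, so we may use regular conditional distributions.

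\subsection{Proof of Theorem~\ref{th:ident}}

The map $\phi$ is a homeomorphism onto its image, so every Borel subset of $\X$ is the preimage of a Borel subset of $\ell_2$. We may thus take $\X=\ell_2$ and $d(x,y)=\|x-y\|^2$; the triangle inequality will not be used. The set $A=A(P,Q)$ is closed, because (\ref{eq:loop}) is continuous in $x$. By inner regularity and symmetry, it suffices to prove $P(D)\le Q(D)$ for compact $D\subset A$.

\emph{Step 1: operators.} Fix $s$. Let $N_x$ be the law on $\R^{\mathbb N}$ of $\sqrt{8s}\,x+g$, where $g$ has independent standard normal coordinates. Put $k_x=(dN_x/dN_0)^{1/2}\in L^2(N_0)$. The formula for the Hellinger affinity of two Gaussian shifts gives $\li k_x,k_y\ri=e^{-sd(x,y)}$. The operator $\Lambda_F=\int k_y\otimes k_y\,dF(y)$ is positive with trace one, and
\begin{equation}\label{eq:power}
c_F(x;m,s)=\li k_x,\Lambda_F^mk_x\ri .
\end{equation}
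Approximating $\log(\cdot+\lambda)$ by polynomials uniformly on $[0,1]$, we obtain
\[
\li k_x,\log(\Lambda_Q+\lambda)k_x\ri=\li k_x,\log(\Lambda_P+\lambda)k_x\ri,\qquad x\in A,\ \lambda>0 .
\]
Let $\Gamma=\int_Dk_x\otimes k_x\,dP(x)$. Then $\Gamma\preceq\Lambda_P$ and $\tr\Gamma=P(D)$. Integrate the last display over $D$ with respect to $P$. Since the logarithm is operator monotone,
\begin{equation}\label{eq:log}
\tr\{\Gamma\log(\Lambda_Q+\lambda)\}=\tr\{\Gamma\log(\Lambda_P+\lambda)\}\ge\tr\{\Gamma\log(\Gamma+\lambda)\}.
\end{equation}

\emph{Step 2: a lower bound on the affinity.} Let $(e_i)$ and $(e_j')$ be orthonormal eigenbases of $\Gamma$ and $\Lambda_Q$, with eigenvalues $\alpha_i$ and $\alpha_j'$. As in \citet{nussbaum}, put $w_{ij}=\li e_i,e_j'\ri^2$. All row and column sums of $(w_{ij})$ equal one. By (\ref{eq:log}) and $\log y\le2(\sqrt y-1)$,
\[
0\le\sum_{i,j}w_{ij}\alpha_i\log\frac{\alpha_j'+\lambda}{\alpha_i+\lambda}
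\le2\sum_{i,j}w_{ij}\alpha_i\Big(\frac{\alpha_j'+\lambda}{\alpha_i+\lambda}\Big)^{1/2}-2P(D).
\]
The terms of the last sum are at most $w_{ij}\{\alpha_i+(\alpha_i\alpha_j')^{1/2}\}$, which is summable. Letting $\lambda\downarrow0$ gives
\begin{equation}\label{eq:aff}
P(D)\le\sum_{i,j}w_{ij}(\alpha_i\alpha_j')^{1/2}=\li\Gamma^{1/2},\Lambda_Q^{1/2}\ri_{\rm HS}.
\end{equation}

\emph{Step 3: localization.} For a measurable $E\subset\R^{\mathbb N}$, multiplication by its indicator is an orthogonal projection $\mathbf 1_E$ on $L^2(N_0)$, and $\|\mathbf 1_Ek_y\|^2=N_y(E)$. Split the inner product in (\ref{eq:aff}) along $\mathbf 1_E+\mathbf 1_{E^c}=I$. The Cauchy--Schwarz inequality gives
\begin{align}
P(D)&\le\|\mathbf 1_E\Gamma^{1/2}\|_{\rm HS}\|\mathbf 1_E\Lambda_Q^{1/2}\|_{\rm HS}+\|\mathbf 1_{E^c}\Gamma^{1/2}\|_{\rm HS}\|\mathbf 1_{E^c}\Lambda_Q^{1/2}\|_{\rm HS}\nonumber\\
&\le\Big\{P(D)\int N_y(E)\,dQ(y)\Big\}^{1/2}+\Big\{\int_DN_x(E^c)\,dP(x)\Big\}^{1/2}.\label{eq:split}
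\end{align}
Let $\pi_p$ be the projection onto the first $p$ coordinates, and take
\[
E=\big\{\omega:\operatorname{dist}\big(\pi_p\omega/\sqrt{8s},\,\pi_pD\big)\le s^{-1/4}\big\}.
\]
Fix $p$ and let $s\to\infty$. Since $\pi_pD$ is closed, $N_y(E)\to\mathbf 1(\pi_py\in\pi_pD)$ for every $y$. Dominated convergence in (\ref{eq:split}) yields $P(D)\le Q\{y:\pi_py\in\pi_pD\}$. By compactness of $D$, these sets decrease to $D$ as $p\to\infty$. Hence $P(D)\le Q(D)$.

The two densities therefore agree almost everywhere on $A$, so $P(A)\le u(P,Q)$. \qed

\subsection{Proof of Theorem~\ref{th:fixed}}

Let $U,V$ be centered Hilbert-valued functions of the process on index sets at distance at least $q$. Expansion in an orthonormal basis gives
\begin{equation}\label{eq:cov}
|\E\li U,V\ri|\le\rho(q)\,(\E\|U\|^2\,\E\|V\|^2)^{1/2}.
\end{equation}
If $\rho(q)\le1/2$, it follows that $\E\|U+V\|^2\le3\E\|U-V\|^2$. Now let $W_1,\dots,W_N$ be centered and depend on index sets at mutual distance at least $q$. Averaging over all splits of $[N]$ into two parts, as in \citet{bradley92}, gives
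\begin{equation}\label{eq:var}
\E\Big\|\sum_iW_i\Big\|^2\le3\sum_i\E\|W_i\|^2 .
\end{equation}

Take $n$ so large that $\rho(q)\le1/2$ and window $1$ ends before time $n$. For a run $\zeta_1,\dots,\zeta_q$, let $O=(k_{\zeta_1}\otimes k_{\zeta_1})\cdots(k_{\zeta_m}\otimes k_{\zeta_m})$, with $k_x$ as in Step 1. Then $\|O\|_{\rm HS}\le1$, and the exponential in (\ref{eq:loop}) equals $\li k_x,Ok_x\ri$. Let $\bar O_\ell^{(r)}$ be the average of $O$ over window $\ell$, computed from $X^{(r)}$, $r=1,2$. Its mean does not depend on $\ell$.

Let $\Omega$ be the event that $\|\bar O_\ell^{(r)}-\E\bar O_\ell^{(r)}\|_{\rm HS}\le1/(2q)$ for all $r$, $\ell$ and $m,s\in[q]$. By (\ref{eq:var}) and Chebyshev's inequality,
\[
\Pr(\Omega^c)\le2q^2\sum_{\ell\ge1}\frac{12q^2}{\ell^2q^5}\le\frac{40}q .
\]
On $\Omega$, no window that ends by time $k^*$ satisfies (\ref{eq:rule1}), whatever the base points are. This proves (a).

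For (b), write $O=O'O''$, where $O'$ is the first factor. Apply (\ref{eq:cov}) to the centered versions of $O'h$ and $O''h'$ for unit vectors $h,h'$. This shows that $\E O-\E O'\,\E O''$ has operator norm at most $\rho(q)$. By induction, $\E\bar O_\ell^{(1)}$ and $\E\bar O_\ell^{(2)}$ are within $m\rho(q)$ of $\Lambda_P^m$ and $\Lambda_Q^m$ in operator norm. Define
\[
A_j=\{x:|c_P(x;m,s)-c_Q(x;m,s)|\le1/j\text{ for all }m,s\le j\}.
\]
These sets decrease to $A(P,Q)$. Fix $j$, and let $n$ be so large that $q\ge j$ and $1/j-2j\rho(q)>2/q$. If $\Omega$ occurs and some base point lies outside $A_j$, then (\ref{eq:power}) shows that every window lying entirely after $k^*$ satisfies (\ref{eq:rule1}).

Window $\ell$ ends at $t_\ell=(S-1)q+q^7\sum_{i\le\ell}i^2$. If $t_\ell\le k^*<t_{\ell+1}$, the alarm therefore comes by time $t_{\ell+2}$. Since $k^*/q^7\to\infty$, we have $\ell\to\infty$ and $t_{\ell+2}/k^*\to1$. Finally, all base points lie in $A_j$ with probability at most $P(A_j)^{S-1}+S\rho(q)$. Let $n\to\infty$, then $j\to\infty$, and apply Theorem~\ref{th:ident}. \qed

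\subsection{Proof of Theorem~\ref{th:fixedlow}}

\begin{lemma}\label{lem:hide}
Let $z_1,\dots,z_k,z_1',\dots,z_k'$ be distinct equidistant points, and let $P$ be uniform on $z_1,\dots,z_k$. For $J\subset[k]$, obtain $Q_J$ by moving the mass at $z_i$ to $z_i'$ for each $i\in J$. Suppose the observations are independent and $j+S\le k$. For every $S$-object monitor and every $k^*$, there is a set $J$ of size $j$ such that, when $Q=Q_J$,
\[
\Pr(\tau=\infty)\ge{\Pr}_0(\tau=\infty)\binom{k-S}j\Big/\binom kj .
\]
\end{lemma}

\begin{proof}
Take independent uniform labels $I_t\in[k]$ and an independent uniform subset $J$ of size $j$. The null data are $z_{I_t}$. The alternative data replace $z_{I_t}$ by $z'_{I_t}$ when $t>k^*$ and $I_t\in J$. Run the monitor on both sequences with the same seed. The two runs agree up to time $k^*$.

Suppose no object held at time $k^*$ has its label in $J$. Then, in either run, two objects compared after $k^*$ coincide exactly when their labels do. By induction the runs see the same distances and make the same decisions forever. Given the labels and the seed, which determine the null run, this supposition has probability at least $\binom{k-S}j/\binom kj$. The inequality therefore holds on average over $J$.
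\end{proof}

Take $j=\lceil vk\rceil$, so that ${\rm TV}(P,Q_J)=j/k\ge v$. The ratio in Lemma~\ref{lem:hide} equals $\prod_{i=0}^{S-1}(k-j-i)/(k-i)$, which exceeds $(1-v)^S-\eta$ for a large fixed $k$. There are finitely many sets $J$, so one of them serves along a subsequence of $n$. \qed

\subsection{Proof of Theorem~\ref{th:local}}

\begin{lemma}\label{lem:anchor}
Let $\bar Y=B^{-2}\sum_{t\le B^2}\widetilde Y_t$. Conditionally on the data,
$\E\exp\li h,\widehat\mu-\bar Y\ri\le\exp(160\|h\|^2/B^2)$ for all $h$.
\end{lemma}

\begin{proof}
The capacities are nondecreasing powers of two. Hence no buffer overflows, and buffer $l<L$ is halved exactly $B^2/(2^lk_l)$ times and ends empty. Give weight $2^l$ to the objects in buffer $l$. A halving of that buffer changes the weighted sum of features by $2^{l+1}\sum_i\sigma_iv_i$, and all these changes add up to $B^2(\widehat\mu-\bar Y)$. Apply (\ref{eq:gsw}) to each halving, conditionally on the earlier ones. The logarithm of the expectation is at most
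\[
\frac{80\|h\|^2}{B^4}\sum_{l<L}4^l\frac{B^2}{2^lk_l}=\frac{80\|h\|^2}{B^2}\sum_{i=1}^L2^{-\lceil i/2\rceil}\le\frac{160\|h\|^2}{B^2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:window}
Treat $\widehat\mu$ as fixed. Suppose the $3b$ blocks of a window are independent and identically distributed, every object has law $F$, and the covariance operator $\Xi$ of a block mean satisfies $\Xi\preceq\kappa\Sigma_F/b$. Then, with $g=\mu_F-\widehat\mu$,
\[
\E(\widehat\theta-\|g\|^2)^2\le\frac{2\kappa\li g,\Sigma_Fg\ri}{b^2}+\frac{4\kappa^2}{b^4}.
\]
\end{lemma}

\begin{proof}
We begin with a trace decrement argument of the kind used for pivoted Cholesky factorization \citep{cetw}. Let $R_i$ project onto the orthogonal complement of $Z_1,\dots,Z_i$. Put $\Sigma_i=R_i\Sigma_FR_i$ and $y=R_iZ_{i+1}$. If $y\ne0$, then $\tr\Sigma_i-\tr\Sigma_{i+1}=\li y,\Sigma_Fy\ri/\|y\|^2$. Since $\|y\|\le1$, in all cases
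\[
\tr\Sigma_i-\tr\Sigma_{i+1}\ge\li Z_{i+1},\Sigma_iZ_{i+1}\ri .
\]
Given $Z_1,\dots,Z_i$, the right side has mean $\tr(\Sigma_F\Sigma_i)=\|\Sigma_i\|_{\rm HS}^2$. This norm is nonincreasing in $i$. Summing over $0\le i<b$ gives
\begin{equation}\label{eq:res}
\E\|R\Sigma_FR\|_{\rm HS}^2\le1/b .
\end{equation}

Write $V_i=g+\xi_i$ and $V_i'=g+\xi_i'$. Because $\Pi+R=I$,
\[
\widehat\theta-\|g\|^2=\li g,\bar\xi+\bar\xi'\ri+\li\Pi\bar\xi,\Pi\bar\xi'\ri+\frac1b\sum_i\li R\xi_i,R\xi_i'\ri .
\]
Given $\Pi$, the three terms have second moments $2\li g,\Xi g\ri/b$, $\|\Pi\Xi\Pi\|_{\rm HS}^2/b^2$ and $\|R\Xi R\|_{\rm HS}^2/b$. The first is at most $2\kappa\li g,\Sigma_Fg\ri/b^2$. The second is at most $\kappa^2/b^4$, and by (\ref{eq:res}) so is the mean of the third. The linear term is uncorrelated with the two bilinear terms, which gives the bound.
\end{proof}

\emph{Step 1: dependence.} The correlation between functions of the process at lag $m$ is at most $2\varphi(m)^{1/2}$ \citep{bradley05}. Applied to $\li h,\widetilde Y_t\ri$, this gives $\Xi\preceq\kappa\Sigma_F/b$ in each regime. Since $\varphi$ is nonincreasing, $b\varphi(b)^{1/2}\le(\kappa-1)/4$. Thus $3b\varphi(b)\le1/16$ for $b\ge b_0$.

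Let $H_r$ be the law of $\widehat\theta$, given $\widehat\mu$, when the blocks are independent copies of a block of $X^{(r)}$. Each actual block follows $b$ skipped observations. Conditionally on the seed and on the process before that gap, its law is within $\varphi(b)$ of its stationary law in total variation. Replacing the $3b$ blocks one at a time proves the following statement.
\begin{itemize}
\item[$(*)$] For a window contained in regime $r$, the conditional law of $\widehat\theta_{b,i}$, given the seed and the process before the window, is within $1/16$ of $H_r$ in total variation.
\end{itemize}
We will also use the Azuma--Hoeffding bound. If $N$ adapted indicators have conditional means at most $p$, their sum reaches $N(p+t)$ with probability at most $e^{-2Nt^2}$.

\emph{Step 2: level.} Fix a scale $b$, and let $x_0$ be a $9/16$-quantile of $H_1$. Under $H_0$, statement $(*)$ bounds the conditional probabilities of $\widehat\theta_{b,i}<x_0$ and $\widehat\theta_{b,i}>x_0$ by $5/8$ and $1/2$. If $m_b<x_0$, at least $3n_b/4$ historical values lie below $x_0$. This has probability at most $e^{-n_b/32}$.

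If $m_b\ge x_0$, the increment in (\ref{eq:rule2}) is at most $D_i=2\cdot\mathbf 1(\widehat\theta_{b,i}>x_0)-3/2$. An alarm then requires $\sum_{j=l}^iD_j\ge\log(l^2/\gamma)$ for some $n_b<l\le i$. The conditional mean of $e^{D_i}$ is at most $(e^{1/2}+e^{-3/2})/2<1$. For each $l$, Ville's inequality therefore bounds the probability that such an $i$ exists by $\gamma/l^2$.

Since $n_{b/2}\ge4n_b$ and $n_b\ge32\log(4/\gamma)$ at every scale in use,
\[
{\Pr}_0(\tau<\infty)\le\sum_b\big(e^{-n_b/32}+\gamma/n_b\big)\le\gamma/3+\gamma/24\le\gamma .
\]

\emph{Step 3: accuracy of the anchor.} Let $\|h\|=1$. The conditional mean of $\li h,\widetilde Y_t-\mu_P\ri$ given $X_1,\dots,X_i$, for $i<t\le B^2$, is at most $2\varphi(t-i)$ in absolute value. Hence the Doob martingale of $\sum_{t\le B^2}\li h,\widetilde Y_t\ri$ has increments bounded by $2+4\sum_m\varphi(m)\le2\kappa$. Put $e=\widehat\mu-\mu_P$ and $\sigma=18\kappa/B$. Hoeffding's lemma and Lemma~\ref{lem:anchor} give
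\[
\E\exp\{t\li h,e\ri\}\le\exp\{(160+2\kappa^2)t^2/B^2\}\le\exp(\sigma^2t^2/2),\qquad t\in\R .
\]
Integrating over a centered normal $t$ with variance $1/(2\sigma^2)$ yields $\E\exp\{\li h,e\ri^2/(4\sigma^2)\}\le\sqrt2$.

The positive operator $\Psi=\Sigma_P+\Sigma_Q+\eps^{-2}\Delta_\mu\otimes\Delta_\mu$ has trace $3$. Its spectral decomposition and Jensen's inequality give $\E\exp\{\li e,\Psi e\ri/(12\sigma^2)\}\le\sqrt2$. Thus the event $\mathcal E=\{\li e,\Psi e\ri\le\eps^2/16\}$ satisfies
\[
\Pr(\mathcal E^c)\le\sqrt2\exp\{-\eps^2/(192\sigma^2)\}\le\beta/4 .
\]
The last inequality holds for a large enough $C$, because $B^2\ge\min(S^2/100,n/8)$.

\emph{Step 4: delay.} Let $b$ be the smallest power of two with $b^2\ge2^{11}w$. Then $b\ge b_0$ and $b^2\le2^{13}w$. For large $C$ we also have $b\le B$ and $n_b\ge32\log\{4/(\gamma\beta)\}$, so this scale is in use.

On $\mathcal E$, the increase (\ref{eq:signal}) is at least $\eps^2/2$. Moreover, $g=-e$ before the change and $g=\Delta_\mu-e$ after it, so $\li g,\Sigma_Fg\ri\le2\eps^2$ in both regimes. Lemma~\ref{lem:window} bounds both mean squared errors by $\eps^4/256$. With $x_1=\|e\|^2+\eps^2/4$, Chebyshev's inequality gives
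\[
H_1\{(x_1,\infty)\}\le1/16,\qquad H_2\{(-\infty,x_1]\}\le1/16 .
\]
By $(*)$, the corresponding conditional probabilities for actual windows are at most $1/8$. If $m_b>x_1$, more than $n_b/4$ historical values exceed $x_1$. On $\mathcal E$ this has conditional probability at most $e^{-n_b/32}\le\beta/4$.

Let window $i_0$ contain time $k^*$, so that $n_b\le i_0\le k^*/w$. Put $\lambda=\log\{k^*/(w\gamma\beta)\}\ge1$ and $N=\lceil C_1\lambda\rceil$. For a large absolute constant $C_1$,
\[
e^{-N/128}\le\beta/4,\qquad\log\{(i_0+N)^2/\gamma\}\le2\lambda+2\log(2N)\le N/8 .
\]
On $\mathcal E$, at least $13N/16$ of the windows $i_0+1,\dots,i_0+N$ have values above $x_1$, except with probability $e^{-N/128}$. If also $m_b\le x_1$, then $G_{b,i_0+N}\ge N/8$, and the monitor has stopped. Hence $\tau\le k^*+6b^2(N+1)\le k^*+Cw\lambda$ with probability at least $1-\beta$. \qed

\subsection{Proof of Theorem~\ref{th:locallow}}

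Put $\delta=\eps/\sqrt{2a}$. For laws supported on points at mutual distance one, $\|\mu_Q-\mu_P\|^2=a\sum_z\{Q(z)-P(z)\}^2$.

(a) In Lemma~\ref{lem:hide} the squared size of the change is $2aj/k^2$, so we need $j/k^2\ge\delta^2$. If $S\delta\le1/4$, take $j=1$ and $k=\lfloor1/\delta\rfloor\ge4S$. The ratio in the lemma is $1-S/k\ge1-2S\delta\ge e^{-4S\delta}$.

If $S\delta>1/4$, take $k=4S$ and $j=\lceil16S^2\delta^2\rceil$. Then $j\le32S^2\delta^2\le S$, and the ratio is
\[
\prod_{i=0}^{j-1}\Big(1-\frac S{k-i}\Big)\ge(2/3)^j\ge e^{-16S^2\delta^2}.
\]
Both cases imply the stated bound.

(b) Let $P$ and $Q$ put masses $(1/2,1/2)$ and $(1/2+\delta,1/2-\delta)$ on two of the points. On the first $k^*+m$ observations, the Kullback--Leibler divergence of the alternative from the null is at most $4m\delta^2$. Pinsker's inequality gives the first claim.

For the second, put $y=N\delta^2/\gamma$ and $m=\lfloor(\log y)/(32\delta^2)\rfloor$. We always have $\Pr(\tau\le k^*)\le\gamma$, so we may assume $m\ge1$. The intervals $(k^*,k^*+m]$ with $k^*\in\{N,N+m,\dots\}\cap[N,2N]$ are disjoint, and there are at least $N/m$ of them. One contains $\tau$ with null probability
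\[
p_0\le\frac{\gamma m}N\le\frac{\log y}{32y}\le\frac1{16\sqrt y}.
\]
Let $p_1$ be the probability of the same event when the change occurs at its left endpoint. The data-processing inequality gives
\[
p_1\log(16\sqrt y)\le4m\delta^2+\log2\le\tfrac14\log(16\sqrt y).
\]
Hence $\tau\ge k^*+m+1$ with probability at least $3/4-\gamma$. \qed

\subsection{Proofs of Corollary~\ref{cor:local} and Remark~\ref{rem:beta}}\label{sec:last}

Under the conditions of Corollary~\ref{cor:local}(a), $w=o(S^2\wedge n)$ uniformly over the changes considered. For each fixed $\beta$, Theorem~\ref{th:local}(b) therefore applies for large $n$. Its delay bound is $O\{w\log(n/w)\}=o(n)$, which is eventually below $(T-r_0)n$. This proves (a). For (b), use Theorem~\ref{th:locallow}(a) when $S\le\sqrt n$, and Theorem~\ref{th:locallow}(b) with $m=\lceil Tn\rceil$ otherwise.

For Remark~\ref{rem:beta}, split a sum into residue classes modulo $m_0$ and apply (\ref{eq:var}). This gives $\Xi\preceq\kappa\Sigma_F/b$ for every block length $b$, with $\kappa=3m_0$. Together with Lemma~\ref{lem:anchor}, it also gives $\E\li h,e\ri^2\le(320+\kappa)/B^2$ for unit $h$. Markov's inequality then yields $\Pr(\mathcal E^c)=O\{(B\eps)^{-2}\}\to0$, which replaces Step 3 of the proof of Theorem~\ref{th:local}.

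Up to time $Tn$, scale $b$ uses the first $B^2$ observations and at most $Tn/b$ blocks, separated by gaps of length $b$. By the definition of absolute regularity and induction over the blocks, their joint law is within $C_0Tnb^{-3}$ of the product law in total variation. These errors sum to $O(n^{-1/5})$ over the scales $b\ge b_0$. Under the product law, $(*)$ holds with error zero. Steps 2 and 4 treat one scale at a time, so they apply unchanged. \qed

\end{document}
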